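\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Qn}{\mathbb Q_n}
\newcommand{\Qh}{\widehat Q_n}
\newcommand{\mh}{\widehat\mu_n}
\newcommand{\mb}{\bar\mu_n}
\newcommand{\ph}{\widehat\varphi_n}
\newcommand{\YY}{\mathbb Y}
\newcommand{\HH}{\mathbb H}
\newcommand{\WW}{\mathbb W}
\newcommand{\eps}{\varepsilon}

\title{Length bias slows down the log-concave\\ maximum likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balabdaoui, Jankowski, Rufibach and Pavlides (2013) asked whether their methods for log-concave probability mass functions can be corrected for length-biased sampling. We show that maximum likelihood in the corrected model can be worse, by an unbounded factor, than ignoring log-concavity altogether. For the geometric distribution with mean $\mu$, as $\mu$ and the sample size $n$ tend to infinity, the fitted mean has relative error $(\kappa+o_p(1))L/\sqrt n$, where $L=\log\min(\mu,\sqrt n)$ and $\kappa>0$ is a universal constant. The harmonic mean of the sample has relative error $O_p(\sqrt{L/n})$. For densities the loss occurs at a fixed distribution: if a log-concave density is positive and H\"older continuous at the origin, the error has exact order $(\log n)/\sqrt n$. In both cases the likelihood ratio statistic for the mean diverges. We also prove a matching upper bound on the error, uniformly over all log-concave distributions.
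\end{abstract}

\section{Introduction}

Maximum likelihood under log-concavity has a good record in one dimension. The maximum likelihood estimator (MLE) of a density attains the minimax Hellinger rate (Doss and Wellner, 2016; Kim and Samworth, 2016), and it converges faster when the log-density is linear (Kim et al., 2018). For a probability mass function (pmf), Balabdaoui et al.\ (2013) showed that the MLE reproduces the sample mean, studied its pointwise $\sqrt n$ asymptotics, and found in simulations that it improves on the empirical pmf.

Their application was to influenza data, where the fitted mean duration of symptoms is a quantity of primary interest. They observed that these durations were probably length-biased, and asked whether their methods could include a correction for this. The present paper gives a lower bound for the natural correction, which is to maximise the length-biased likelihood over the log-concave class.

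Without a shape constraint, the MLE in this model is the estimator of Cox (1969); see also Vardi (1982). Its mean is the harmonic mean of the data, and we use it as a benchmark in Section~\ref{s:model}. Monotone densities under biased sampling were studied by El Barmi and Nelson (2002) and Chan et al.\ (2018). We know of no earlier asymptotic theory for the log-concave MLE under length bias.

In Section~\ref{s:mle} we check that existence and the usual characterisation carry over. It follows that the fitted mean is never below the harmonic mean. Section~\ref{s:asym} determines the size of the excess. For the exponential density, for example,
\[
\frac{\text{fitted mean}}{\text{true mean}}-1=\Big(\frac\kappa2+o_p(1)\Big)\frac{\log n}{\sqrt n},
\qquad
\frac{\text{harmonic mean}}{\text{true mean}}-1=O_p\bigg(\sqrt{\frac{\log n}{n}}\bigg).
\]
Thus a correct shape constraint makes the rate of convergence worse. The order $(\log n)/\sqrt n$ persists for every log-concave density that is positive and H\"older continuous at zero, and no log-concave distribution gives a larger order. For a fixed pmf both estimators converge at rate $\sqrt n$, but along the geometric family the ratio of their errors grows without bound with the mean. In Section~\ref{s:ci} we show that likelihood ratio intervals for the mean fail as well.

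The cause lies near the origin. Each dyadic range of short durations contributes a fluctuation of order $n^{-1/2}$ to the harmonic mean. There are logarithmically many ranges, and their contributions add in squares. On each range where curvature is too weak to detect, the constraint makes a further change of order $n^{-1/2}$. These changes all have the same sign, so they add linearly.

Order restrictions are known to harm the estimation of some linear functions of a normal mean vector (Lee, 1988; Fern\'andez et al., 1999). Our result is a nonparametric relative of this effect. The constant $\kappa$ is defined through an envelope of integrated Brownian motion. Such processes were introduced by Groeneboom et al.\ (2001), and used by Balabdaoui et al.\ (2009) for log-concave densities and by Chen and Wellner (2016) for convex estimation at a linear function. The envelope needed here is scale invariant on $(0,\infty)$, and we prove its existence and uniqueness.

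Section~\ref{s:disc} contains a discussion. The proofs are in the Appendix.

\section{Log-concave distributions under length bias}\label{s:model}

We treat pmfs and densities together. Let $\nu$ be counting measure on $\{1,2,\dots\}$ or Lebesgue measure on $(0,\infty)$. A probability density $p$ with respect to $\nu$ is \emph{log-concave} if $\log p$ is the restriction of an upper semicontinuous concave function with values in $[-\infty,\infty)$. Write $\mu(p)$ for its mean.

Throughout, the true $p_0$ is log-concave, with mean $\mu$ and distribution function $F_0$. We observe $n\ge2$ independent variables $Y_1,\dots,Y_n$ with law
\[
Q(dy)=\mu^{-1}y\,p_0(y)\,\nu(dy),
\]
and $\Qn$ is their empirical distribution. Cox's estimators are
\[
\mb=\Big(\int y^{-1}d\Qn(y)\Big)^{-1},\qquad \bar F_n(x)=\mb\int_{(0,x]}y^{-1}d\Qn(y).
\]
Our rates involve the quantity
\[
L=\log\min(\mu,\sqrt n)\ \text{ for a pmf},\qquad L=\log\sqrt n\ \text{ for a density}.
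\]
The following benchmark is a routine truncation estimate.

\begin{proposition}\label{p:cox}
Uniformly over log-concave $p_0$, both $\mb/\mu-1$ and $\|\bar F_n-F_0\|_\infty$ are $O_p(\sqrt{(1+L)/n})$.
\end{proposition}

\section{The maximum likelihood estimator}\label{s:mle}

The MLE $\widehat p_n$ maximises
\[
\mathcal L_n(p)=\sum_{i=1}^n\log\{Y_i\,p(Y_i)/\mu(p)\}
\]
over log-concave $p$. Let $\mh$, $\widehat F_n$ and $\Qh$ be its mean, distribution function and length-biased law. Put $\ph=\log(\widehat p_n/\mh)$ and
\[
D(t)=\int(t-y)_+\,d(\Qn-\Qh)(y),\qquad t>0 .
\]
The next lemma adapts the characterisations of D\"umbgen and Rufibach (2009) and Balabdaoui et al.\ (2013). Likelihoods with a general reference measure also appear in D\"umbgen et al.\ (2019).

\begin{lemma}\label{l:char}
Almost surely the MLE exists and is unique. The function $\ph$ is piecewise linear on $[\min Y_i,\max Y_i]$ and equals $-\infty$ elsewhere. Its knots, among which we count the two endpoints, are observations. The function $D$ is nonnegative, and it vanishes at the knots and outside this interval.
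\end{lemma}

Since $D''=\Qn-\Qh$ in the sense of distributions, every $h\in C^2(0,\infty)$ satisfies
\begin{equation}\label{e:parts}
\int h\,d(\Qn-\Qh)=\int_0^\infty h''(t)D(t)\,dt .
\end{equation}
The choice $h(y)=1/y$ gives
\begin{equation}\label{e:gap}
\frac1{\mb}-\frac1{\mh}=2\int_0^\infty\frac{D(t)}{t^3}\,dt\ \ge\ 0 .
\end{equation}

\begin{remark}\label{r:weighted}
Another correction is to maximise $\sum_iY_i^{-1}\log p(Y_i)$ over log-concave $p$. This is the ordinary log-concave fit to $\bar F_n$. Perturbing $\log p$ by linear functions shows that it has the mean of $\bar F_n$, which is $\mb$. The benchmark rate for the mean is therefore attained by a log-concave estimator.
\end{remark}

\section{Asymptotics of the MLE}\label{s:asym}

\subsection{Tightness and a uniform upper bound}

We first bound $D$ at every scale, with no smoothness assumption on $p_0$.

\begin{proposition}\label{p:tight}
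There is an absolute constant $C$ such that, for all log-concave $p_0$ and all $t>0$,
\[
E\sup_{t\mu\le y\le2t\mu}D(y)^2\le C\mu^2\min(t^4,t^2)/n .
\]
\end{proposition}

The proof rests on a deterministic inequality between successive knots (Lemma~\ref{l:resid}). It plays the role of the Marshall-type inequality of Kim et al.\ (2018). It bounds only the integrated difference of distribution functions, but it holds for every log-concave $p_0$.

\begin{theorem}\label{t:upper}
There is an absolute constant $C$ such that, for all log-concave $p_0$,
\[
E\big(\mu/\mb-\mu/\mh\big)\le C(1+L)/\sqrt n .
\]
Hence $\mh/\mu-1=O_p((1+L)/\sqrt n)$ uniformly in $p_0$. The error is $O_p(n^{-1/2})$ for a fixed pmf, and for a fixed density with $p_0(x)=O(x^\gamma)$ at zero for some $\gamma>0$.
\end{theorem}

\subsection{The envelope process and the lower bound}

Let $B$ be standard Brownian motion, $\WW(x)=B(x^2/2)$ and $\YY(x)=\int_0^x\WW(y)\,dy$.

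\begin{proposition}\label{p:env}
Almost surely there is a unique $\HH\in C^2(0,\infty)$ such that
\begin{itemize}
\item[\rm(E1)] $g(x)=\HH''(x)/x$ is concave;
\item[\rm(E2)] $\HH\le\YY$ and $\int(\YY-\HH)\,dg'=0$;
\item[\rm(E3)] $|\HH(x)|/\{x^2\max(x,1/x)^\eta\}$ is bounded for every $\eta>0$.
\end{itemize}
The constant $\kappa=2E\{\YY(1)-\HH(1)\}$ is finite and strictly positive.
\end{proposition}

We can now state the main result. Fix a log-concave density $f$ on $(0,\infty)$ with mean one and $f(0+)>0$. We consider two settings.
\begin{itemize}
\item[--] In the \emph{continuous setting}, $p_0=f$. Other values of the mean follow by rescaling.
\item[--] In the \emph{discrete setting}, $p_0(x)\propto f(x/\sigma_n)$ for $x=1,2,\dots$, where $\sigma_n\to\infty$ at an arbitrary rate.
\end{itemize}
In both settings $L\to\infty$.

\begin{theorem}\label{t:main}
In either setting, put $T_n=\sqrt n(\mh/\mu-1)$ and $K=\kappa\sqrt{f(0+)}$.
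\begin{itemize}
\item[\rm(i)] If $\log f$ is linear near zero, then $T_n=KL+o_p(L)$.
\item[\rm(ii)] If $\log f$ is $C^2$ near zero and $(\log f)''(0+)$ exists in $(-\infty,0)$, then
\[
T_n=K\big(L-\tfrac16\log n\big)_++o_p(L).
\]
\item[\rm(iii)] If $f(x)-f(0+)=O(x^\beta)$ at zero for some $\beta>0$, then
\[
T_n\ge K\Big(L-\frac{\log n}{2+2\beta}\Big)_+-o_p(L).
\]
\end{itemize}
\end{theorem}

In the continuous setting, part (iii) and Theorem~\ref{t:upper} show that the error has exact order $(\log n)/\sqrt n$. The limit of $T_n/\log n$ is $\kappa/2$ for the exponential density, $\kappa/\sqrt8$ for the uniform density on $(0,2)$, and $\kappa\sqrt{2/\pi}/3$ for the half-normal density.

\begin{remark}
Taking $f(x)=e^{-x}$ in the discrete setting gives the geometric pmfs. Since $\sigma_n$ may grow arbitrarily slowly, the geometric pmf with mean $\mu$ satisfies
\[
\lim_{\mu\to\infty}\limsup_{n\to\infty}P\big(|T_n/\log\mu-\kappa|>\eps\big)=0\qquad\text{for every }\eps>0 .
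\]
By comparison, $\sqrt n(\mb/\mu-1)$ has a centred normal limit with variance $\mu\log\mu/(\mu-1)-1$, so its size is only $\sqrt{\log\mu}$.
\end{remark}

The error in the mean passes to the fitted distribution.

\begin{corollary}\label{c:dist}
In either setting,
\[
\sqrt n\,\|\widehat F_n-F_0\|_\infty\ge T_n-o_p(L).
\]
If $\log f$ is finite and linear on a neighbourhood of a compact interval $J\subset(0,\infty)$, then also
\[
\sup_{x:\,x/\mu\in J}\big|\sqrt n\{\widehat p_n(x)/p_0(x)-1\}-T_n\big|=O_p(1).
\]
\end{corollary}

In case (i), and in the continuous setting of case (iii), $\widehat F_n$ therefore converges more slowly than $\bar F_n$. For geometric pmfs with growing mean, the leading pointwise error is a common upward shift. It is produced near the origin, and not between the knots next to $x$.

\subsection{Confidence intervals for the mean}\label{s:ci}

Likelihood ratios give confidence intervals in several shape-constrained problems (Banerjee and Wellner, 2001; Doss and Wellner, 2019). Here the statistic at the true mean is
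\[
\Lambda_n=2\mathcal L_n(\widehat p_n)-2\sup\{\mathcal L_n(p):p\text{ log-concave},\ \mu(p)=\mu\}.
\]

\begin{theorem}\label{t:lr}
For every log-concave $p_0$, almost surely,
\[
\Lambda_n\ge\frac{\{\sqrt n(1-\mu/\mh)-2\}_+^2}{L+4}.
\]
In case {\rm(i)} of Theorem~\ref{t:main}, $\Lambda_n\ge(K^2-o_p(1))L$. In the continuous setting of case {\rm(iii)}, the same holds with $K\beta/(1+\beta)$ in place of $K$.
\end{theorem}

In these cases a likelihood ratio confidence set for $\mu$ has coverage tending to zero if its critical value is fixed, or even $o(L)$.

\section{Discussion}\label{s:disc}

The likelihood theory of Balabdaoui et al.\ (2013) extends to length-biased data as far as existence and characterisation. An advantage over the unconstrained estimator cannot be guaranteed, and it fails for the mean and the distribution function in some of the simplest duration models. When the mean is the target, the weighted fit of Remark~\ref{r:weighted} has the better worst-case rate.

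We have not computed $\kappa$, and our results do not say at what sample size the loss becomes important in practice. The values obtained in Theorem~\ref{t:main} also show that a bias correction would have to account for the curvature of $\log p_0$ at zero as well as its height.

\appendix
\section{Proofs}

Below, $c$ and $C$ denote positive constants whose values may change. They are absolute unless a particular $f$ or $p_0$ has been fixed.

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{l:char}]
Write $\varphi=\log(p/\mu(p))$. Following Silverman (1982), we maximise
\[
\Phi(\varphi)=\int\varphi\,d\Qn-\int ye^{\varphi(y)}\nu(dy)
\]
over all concave $\varphi$. Adding constants shows that the last integral is one at a maximiser, so this is equivalent to maximising $\mathcal L_n$.

Replace $\varphi$ by the linear interpolant of its values at the observations, and by $-\infty$ outside their range. This increases $\Phi$ unless it leaves $\varphi$ unchanged $\nu$-almost everywhere. The interpolants form a closed finite-dimensional cone, on which $\Phi$ is continuous and strictly concave. For nonzero $\varphi$ in this cone, $\Phi(s\varphi)\to-\infty$ as $s\to\infty$. Indeed, either $\max\varphi>0$ and the second integral grows exponentially, or $\int\varphi\,d\Qn<0$. Hence there is a unique maximiser.

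The function $\ph-\eps(t-\cdot)_+$ is concave for $\eps>0$, and differentiating $\Phi$ at $\eps=0$ gives $D(t)\ge0$. If $t$ is a knot or lies outside the range of the data, small negative $\eps$ are also allowed, so $D(t)=0$.
\end{proof}

From now on we measure durations in units of $\mu$, so that $\mu=1$. In the discrete case the sample space becomes $S=\{\delta,2\delta,\dots\}$, where $\delta\le1$ is the reciprocal of the original mean. We let $\nu$ give mass $\delta$ to each point, and rescale $p_0$ accordingly. In the continuous case $S=(0,\infty)$ and $\delta=0$. We extend $\psi=\log p_0$ linearly between grid points, and put
\[
a=\max(\delta,n^{-1/2})=e^{-L},\qquad k(y)=1/\max(y,a),\qquad G(y)=(\Qn-Q)(0,y].
\]
Symmetrisation and Doob's inequality give, for $h\in L^2(Q)$,
\begin{equation}\label{e:max}
E\sup_x\Big(\int_{(0,x]}h\,dG\Big)^2\le\frac{16}n\int h^2\,dQ .
\end{equation}

\begin{lemma}\label{l:facts}
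Every log-concave $p_0$ on $S$ with mean one has the following properties.
\begin{itemize}
\item[\rm(a)] $p_0(y)\le1/(1-y)$ for $y\in S$ with $y<1$.
\item[\rm(b)] $p_0(y)\le e\,p_0(x)$ for $x,y\in S$ with $y\le x<1/2$.
\item[\rm(c)] $Q(0,u]\le4u^2$ and $Q(u,\infty)\le Ce^{-cu}$ for $u>0$.
\item[\rm(d)] $\int(y^{-1}-k(y))\,dQ(y)\le2n^{-1/2}$ and $\int k^2\,dQ\le L+4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ have density $p_0$.

(a) For $u,v\in S\cup\{0\}$ we have $p_0(y)p_0(y+u+v)\le p_0(y+u)p_0(y+v)$. Summing or integrating over $u$ and $v$ gives $p_0(y)E[(X-y+\delta)1_{\{X\ge y\}}]\le1$. The expectation is at least $1-y$.

(b) If the inequality fails, then $p_0$ vanishes from $x$ on, or $\psi$ has slope at most $-1/x$ beyond $x$. Comparison with the law proportional to $e^{-u/x}$ on $S\cup\{0\}$ gives $E(X-x)_+\le x$. Thus $1\le2x$, a contradiction.

(c) By (a), $P(X\le u)\le2u$ for all $u>0$, which gives the first bound. The function $P(X>u)$ is log-concave on $S\cup\{0\}$. It equals one at zero and is at most $1/2$ at a point of $S\cap[2,3]$, so it decays exponentially with absolute constants. This gives the second bound.

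(d) The first integral is at most $P(X<a)$. This is zero if $a=\delta$, and at most $2n^{-1/2}$ otherwise. For $y\le1/2$, part (a) gives $kp_0\le k+2$. Since $k$ is nonincreasing,
\[
\int k^2\,dQ\le\int kp_0\,d\nu\le2+\int_0^{1/2}(k+2)\,dy\le L+4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cox}]
Split $1/y$ into $k(y)$ and a nonnegative remainder. By \eqref{e:max} and Lemma~\ref{l:facts}(d),
\[
E\sup_x\Big|\int_{(0,x]}y^{-1}d\Qn(y)-F_0(x)\Big|\le4\sqrt{(L+4)/n}+4n^{-1/2}.
\]
Letting $x\to\infty$ bounds $1/\mb-1$, and both claims follow.
\end{proof}

\subsection{The upper bound}

Put $G^*(u)=\sup_{y\le u}|G(y)|$ and $M=\sup_y(1+y)^2|G(y)|$. The next proof uses a classical sign-change argument, as in Karlin and Novikoff (1963).

\begin{lemma}\label{l:resid}
Let $r<t<s$, where $r$ and $s$ are successive knots of $\ph$. Let $\ell$ be the orthogonal projection of $(t-\cdot)_+$ onto the linear functions in $L^2(Q|_{[r,s]})$, and let $A=(t-\cdot)_+-\ell$. Then
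\begin{equation}\label{e:resid}
D(t)\le\int_{[r,s]}A\,dG\le\min\{3(s-r)G^*(s),\ (2+t)M\}.
\end{equation}
\end{lemma}

\begin{proof}
We first show that $A(r)\ge0$, $A(s)\ge0$ and $\int_{[r,s]}A\,d\Qh\ge0$. This is clear if $A=0$ $Q$-almost everywhere on $[r,s]$. Otherwise the convex function $A$ takes both signs on sets of positive measure. If $A(r)\le0$ or $A(s)\le0$, then $(y-z)A(y)$ has one sign and a nonzero integral for a suitable $z$. This contradicts orthogonality.

Thus $A$ is positive at both ends, and there are $z_1<z_2$ with $A\le0$ on $[z_1,z_2]$ and $A\ge0$ elsewhere. On $[r,s]$ the function $d\Qh/dQ=e^{\ph-\psi}$ is convex, because $\ph$ is linear there. After subtracting the line that agrees with it at $z_1$ and $z_2$, it has the same sign pattern as $A$. Orthogonality now gives $\int_{[r,s]}A\,d\Qh\ge0$.

Since $D\ge0$ and $D(r)=D(s)=0$, we have $D'(r-)\le0\le D'(s+)$. Integration by parts yields
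\[
\int_{[r,s]}A\,d(\Qn-\Qh)=D(t)+A(s)D'(s+)-A(r)D'(r-)\ge D(t).
\]
As $\int_{[r,s]}A\,dQ=0$, the first inequality in \eqref{e:resid} follows.

The slope of $\ell$ is an average of difference quotients of $(t-\cdot)_+$, so it lies in $[-1,0]$. Hence $|A'|\le1$. Since $A$ has a zero in $[r,s]$, we get $|A|\le s-r$ there. Also $\ell$ is nonincreasing with nonnegative mean, so $\ell(r)\ge0$ and $A(r)\le t$. Both remaining bounds follow from
\[
\int_{[r,s]}A\,dG=A(s)G(s)-A(r)G(r-)-\int_r^sA'G\,dy.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:tight}]
Let $R(t)=M+\sup_{u\ge t}G^*(u)/u^2$, a nonincreasing function. We claim that
\begin{equation}\label{e:R}
D(t)\le Ct^3R(t)\qquad\text{for all }t>0 .
\end{equation}
We may assume $r<t<s$ as in Lemma~\ref{l:resid}. If $t>1/40$ or $s\le10t$, the claim follows from \eqref{e:resid}. Otherwise put $u=\min(s,1/4)$, so that $\delta\le r<t\le u/10$.

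Let $p^*=\sup\{p_0(y):y\in S,\ y\le t\}$. Then $Q(0,t]\le t^2p^*$. The intervals $(u/5,2u/5]$ and $(4u/5,u]$ lie in $[r,s]$, and each has $\nu$-measure at least $u/10$. By Lemma~\ref{l:facts}(b), each has $Q$-measure at least $cu^2p^*$. Put $\ell^*=\max_{[0,u]}|\ell|$. Being linear, $\ell$ satisfies $|\ell|\ge c\ell^*$ throughout one of the two intervals. Therefore
\[
cu^2p^*(\ell^*)^2\le\int_{[r,s]}\ell^2\,dQ=\int_{[r,s]}\ell(y)(t-y)_+\,dQ(y)\le\ell^*t^3p^* ,
\]
so that $\ell^*\le Ct^3/u^2$ and $|\ell'|\le Ct^3/u^3$.

Integration by parts now bounds $|\int_{[r,s]}\ell\,dG|$ by $Ct^3G^*(s)/s^2$ if $u=s$, and by $Ct^3M$ if $u=1/4$. It also gives $|\int_{[r,s]}(t-y)_+\,dG|\le2tG^*(t)$. Together with \eqref{e:resid}, this proves \eqref{e:R}.

By \eqref{e:max} and Lemma~\ref{l:facts}(c), we have $EM^2\le Cn^{-1}\sum_{j\ge0}(2+j)^4Q(j,\infty)\le C/n$. For $t\le1$ they also give
\begin{equation}\label{e:ER}
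ER(t)^2\le\frac Cn\Big(1+\sum_{j\ge0}\frac{Q(0,2^{j+1}t]}{(2^jt)^4}\Big)\le\frac C{nt^2}.
\end{equation}
The proposition follows from \eqref{e:R} for $t\le1$, and from $D(y)\le(2+y)M$ for $t>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We have $D(t)=0$ for $t\le\delta$, and $ED(t)\le tQ(0,t]\le4t^3$ for all $t$. Using Proposition~\ref{p:tight} for $t\ge1$, we obtain
\begin{equation}\label{e:ends}
E\int_{(0,a)\cup(1,\infty)}D(t)t^{-3}\,dt\le Cn^{-1/2}.
\end{equation}
By the same proposition, the range $[a,1]$ contributes at most $CL/\sqrt n$. Now apply \eqref{e:gap} and Proposition~\ref{p:cox}. For a fixed pmf, $L$ is bounded.

Suppose that $p_0$ is a density with $p_0(x)=O(x^\gamma)$, where we may take $\gamma\le1$. Then $Q(0,u]\le Cu^{2+\gamma}$. The first inequality of \eqref{e:ER} and \eqref{e:R} give $ED(t)\le Ct^{2+\gamma/2}/\sqrt n$ for $t\le1$. Thus \eqref{e:gap} is $O_p(n^{-1/2})$. So is $1/\mb-1$, because $1/Y_1$ has finite variance.
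\end{proof}

\subsection{The envelope process}

We need to pass from bounds on smooth averages to pointwise bounds.

\begin{lemma}\label{l:avg}
Let $J$ be a compact subinterval of an open interval $I$. Let measures $\rho_n$ converge vaguely on $I$ to a measure with positive density, and let $0<\eps_n\to0$. There are $b_1,b_2,b_3\in C_c^2(I)$ with the following property. For every $C_1$ there is a $C_2$ such that, for large $n$,
\[
\max_i\Big|\int b_i\,\frac{e^{\eps_nw}-1}{\eps_n}\,d\rho_n\Big|\le C_1
\quad\Longrightarrow\quad\sup_J|w|\le C_2
\]
whenever $w$ is continuous on $I$ and within uniform distance one of a concave or a convex function.
\end{lemma}

\begin{proof}
Take nonzero $b_i\ge0$ supported on disjoint closed intervals, two to the left of $J$ and one to the right. By the intermediate value theorem, $(e^{\eps_nw}-1)/\eps_n$ equals its $b_i\rho_n$-average at some point $x_i$ of the $i$th interval. So the values $w(x_i)$ are bounded. On $J$, a concave or convex function lies between its secant line through $x_1,x_2$ and its secant line through $x_2,x_3$.
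\end{proof}

\begin{proof}[Proof of uniqueness in Proposition~\ref{p:env}]
We use a weighted energy estimate of the kind familiar from elliptic equations. It applies to any continuous $\YY$.

If $H$ satisfies (E1), then $\int b(x)xg(x)\,dx=\int b''H\,dx$ for $b\in C^2_c$. The three-point argument above therefore gives $|H''(1)|\le C\max_{[1/2,2]}|H|$. By scaling, $|H''(x)|\le Cx^{-2}\max_{[x/2,2x]}|H|$. Under (E3), the mean value theorem then shows that $H/x^2$, $H'/x$ and $H''$ are all $O(\max(x,1/x)^\eta)$ for every $\eta>0$.

Let $H_1,H_2$ be two solutions, with concave functions $g_1,g_2$, and put $V=H_1-H_2$. By (E2),
\[
V\,d(g_1'-g_2')=(\YY-H_2)\,dg_1'+(\YY-H_1)\,dg_2'\le0 .
\]
Hence $\int(\chi V)''V''x^{-1}dx\le0$ for every nonnegative $\chi\in C_c^2(0,\infty)$. Substitute $x=e^u$, and write $\omega,v_0,v_1,v_2$ for $\chi,V/x^2,V'/x,V''$ as functions of $u$. The inequality becomes
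\begin{equation}\label{e:energy}
\int\omega v_2^2\,du\le-\int\{2\omega'v_1+(\omega''-\omega')v_0\}v_2\,du .
\end{equation}
The $v_j$ are $O(e^{\eta|u|})$ for every $\eta>0$. By cutting off and using dominated convergence, we may therefore take $\omega(u)=1/\cosh(\eps u)$ with $\eps=1/10$. This weight satisfies $|\omega'|,|\omega''|\le\eps\omega$ and $\omega(u+z)\le e^{\eps|z|}\omega(u)$.

We have $v_1'+v_1=v_2$ and $v_0'+2v_0=v_1$. The growth bound excludes the homogeneous solutions, so
\[
v_1(u)=\int_0^\infty e^{-z}v_2(u-z)\,dz,\qquad v_0(u)=\int_0^\infty e^{-2z}v_1(u-z)\,dz .
\]
Minkowski's inequality in $L^2(\omega\,du)$ gives $\|v_0\|,\|v_1\|\le2\|v_2\|$. Then \eqref{e:energy} implies $\|v_2\|^2\le8\eps\|v_2\|^2$. Thus $v_2=0$, and hence $V=0$.
\end{proof}

The pairs $(\WW,\HH)$ satisfying (E1)--(E3) form a Borel set. By uniqueness and the Lusin--Souslin theorem, $\HH$ is a Borel function of $\WW$ on the Borel set where it exists. Existence is part of the next lemma.

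In the settings of Theorem~\ref{t:main}, Riemann sums show that the rescaled $p_0$ equals $c_nf(c_n'x)$ on $S$, where $c_n,c_n'\to1$. Put
\[
f_0=f(0+),\qquad\xi_n(t)=2\sqrt n\,D(t)/t^2 .
\]
We consider sequences $t=t_n$ with $t\to0$ and $t/a\to\infty$. Call such a sequence \emph{flat} if there are linear functions $\lambda_n$ such that $\sqrt n\,t\,(\psi-\lambda_n)(tx)\to0$ locally uniformly in $x>0$.

\begin{lemma}\label{l:local}
The process $\HH$ exists almost surely, and the following hold.
\begin{itemize}
\item[\rm(a)] Along a flat sequence, $\xi_n(t)$ converges in distribution to $2\sqrt{f_0}\,(\YY-\HH)(1)$. For two flat sequences whose ratio tends to zero, the convergence is joint and the limits are independent.
\item[\rm(b)] In case {\rm(ii)} of Theorem~\ref{t:main}, if $\sqrt n\,t^3\to\infty$, then $\xi_n(t)\to0$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\eps_n=1/(t\sqrt{nf_0})\to0$ and define
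\[
W_n(x)=\frac{\sqrt n\,G(tx)}{t\sqrt{f_0}},\qquad D_n(x)=\frac{\sqrt n\,D(tx)}{t^2\sqrt{f_0}},\qquad H_n(x)=\int_0^xW_n(y)\,dy-D_n(x).
\]
The measures $\rho_n=Q(t\,\cdot)/(f_0t^2)$ satisfy $\rho_n(0,x]\to x^2/2$. With $w_n(x)=(\ph-\psi)(tx)/\eps_n$ we have, on any compact subset of $(0,\infty)$ and for large $n$,
\begin{equation}\label{e:Hn}
H_n''=\frac{e^{\eps_nw_n}-1}{\eps_n}\,\rho_n .
\end{equation}
Since $t\to0$ and $nt^2\to\infty$, the functional central limit theorem for the local empirical process gives $W_n\to\WW$ in distribution on $[0,\infty)$. Summing Proposition~\ref{p:tight} over dyadic intervals shows that, for each integer $j\ge1$,
\[
Z_{n,j}=\sup_{x>0}\frac{D_n(x)}{x^2\max(x,1/x)^{1/j}}
\]
has expectation bounded in $n$.

It suffices to prove the assertions along a further subsequence of any subsequence. By Skorokhod's representation we may thus assume that, almost surely, $W_n\to\WW$ locally uniformly and $\sup_nZ_{n,j}<\infty$ for every $j$. All our identities are preserved, since $W_n$ determines $\Qn$. Fix such an outcome at which $\YY$ obeys the bound in (E3); this holds almost surely by the law of the iterated logarithm.

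As $W_n$ is locally bounded and $\eps_n\to0$, each interval $(tx_1,tx_2)$ eventually contains an observation. So $w_n$ is eventually finite on each compact set. The functions $H_n$ are locally bounded uniformly in $n$. By \eqref{e:Hn}, the integrals in Lemma~\ref{l:avg} with $w=w_n$ equal $\int b_i''H_n\,dx$, and so they are bounded.

(a) The function $g_n(x)=(\ph-\lambda_n)(tx)/\eps_n$ is concave, and $g_n-w_n\to0$ locally uniformly. By Lemma~\ref{l:avg}, the $g_n$ are locally uniformly bounded. By \eqref{e:Hn}, the measures $H_n''$ then have locally bounded total variation, so the $H_n$ are locally equi-Lipschitz. Every subsequence therefore has a further subsequence along which $g_n\to g$ and $H_n\to H$ locally uniformly.

The limit $g$ is concave, and \eqref{e:Hn} gives $H''=xg$. The bounds on $Z_{n,j}$ give (E3), and $D_n\ge0$ gives $H\le\YY$. Lemma~\ref{l:char} gives $D_n\,dg_n'=0$. This identity passes to the limit, because $D_n\to\YY-H$ locally uniformly and the nonnegative measures $-dg_n'$ converge vaguely to $-dg'$.

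Thus $H$ satisfies (E1)--(E3). Flat sequences exist, for instance for the exponential density, so $\HH$ exists almost surely. By uniqueness the whole sequence converges, and $\xi_n(t)=2\sqrt{f_0}D_n(1)$ has the stated limit.

For a second sequence $t'$ with $t/t'\to0$, the covariance of the two rescaled empirical processes at fixed arguments is $O(t/t')$. By the Lindeberg theorem and tightness, they converge jointly to independent copies of $\WW$. We apply the preceding argument to the pair.

(b) Suppose that $D_n(1)$ stays bounded away from zero along a subsequence, and let $r<t<s$ be the adjacent knots. If $s\le2t$, then \eqref{e:resid} gives
\[
D_n(1)\le3\,\frac{s-r}t\,\sup_{[0,2]}|W_n| .
\]
In all cases, then, $(s-r)/t$ is bounded away from zero. Along a further subsequence, $\ph(t\,\cdot)$ is linear on a fixed open interval with endpoint $1$. On this interval $w_n$ is convex, and Lemma~\ref{l:avg} shows that it is locally bounded.

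However, linear interpolation changes $\psi$ by only $O(\delta^2)$ near zero. So the second difference of $w_n$ at the midpoint, with a small fixed step, is at least $(ct^2-C\delta^2)/\eps_n$. This tends to infinity, since $\delta/t\to0$ and $\sqrt n\,t^3\to\infty$. We have a contradiction.
\end{proof}

\begin{proof}[End of the proof of Proposition~\ref{p:env}]
Proposition~\ref{p:tight} gives $E\xi_n(t)^2\le C$, so $\kappa<\infty$ by Fatou's lemma. For $z>0$ the process $\YY(z\,\cdot)/z^2$ has the law of $\YY$, and its envelope is $\HH(z\,\cdot)/z^2$. Hence $E(\YY-\HH)(z)=\kappa z^2/2$. If $\kappa=0$, then $\YY=\HH$ almost surely. This is impossible, because $\HH$ is $C^2$ and Brownian motion is not differentiable.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:gap}, \eqref{e:ends} and Proposition~\ref{p:cox},
\begin{equation}\label{e:sum}
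\sqrt n\,(1-1/\mh)=L\int_0^1\xi_n(e^{-uL})\,du+O_p(\sqrt L).
\end{equation}
The left side is $T_n/\mh$. By Theorem~\ref{t:upper}, it differs from $T_n$ by $o_p(1)$. For each $u\in(0,1)$, the sequence $t=e^{-uL}$ satisfies $t\to0$ and $t/a\to\infty$.

In case (i) all these sequences are flat, and we set $\theta=0$. In case (ii) set $\beta=2$. In cases (ii) and (iii), there are linear functions $\lambda_n$ with $(\psi-\lambda_n)(tx)=O(t^\beta)$ locally uniformly. Passing to a subsequence, we may assume that
\[
\min\Big\{1,\frac{\log n}{(2+2\beta)L}\Big\}\to\theta .
\]
For $u\in(\theta,1)$ we have $\sqrt n\,t^{1+\beta}\to0$, so the sequence is flat.

Fix a level $z>0$ and consider $\int_\theta^1\min\{\xi_n(e^{-uL}),z\}\,du$. By Lemma~\ref{l:local}(a) and bounded convergence, its variance tends to zero and its mean tends to
\[
(1-\theta)\,E\min\{2\sqrt{f_0}(\YY-\HH)(1),z\}.
\]
Since $E\xi_n(t)^2\le C$, truncation changes the integral by at most $C/z$ in $L^1$. Letting $z\to\infty$ gives
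\[
\int_\theta^1\xi_n(e^{-uL})\,du\to(1-\theta)K\quad\text{in probability}.
\]
The integral over $(0,\theta)$ is nonnegative, so \eqref{e:sum} proves (i) and (iii). In case (ii), $\sqrt n\,t^3\to\infty$ for each $u\in(0,\theta)$. Lemma~\ref{l:local}(b) and the second moment bound then show that the integral over $(0,\theta)$ tends to zero in $L^1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:dist}]
Fix $\eps>0$ and let $h(y)=y/(y+\eps)$. Apply \eqref{e:parts} to $1/(y+\eps)$ and use Proposition~\ref{p:tight}. This gives
\[
\int h\,d\widehat F_n=\mh\int\frac{d\Qh(y)}{y+\eps}=\mh\Big(\int h\,dF_0+O_p(n^{-1/2})\Big).
\]
As $h$ increases from zero to one, it follows that
\[
\sqrt n\,\|\widehat F_n-F_0\|_\infty\ge T_n\int h\,dF_0-O_p(1).
\]
By Lemma~\ref{l:facts}(a), $\int h\,dF_0\to1$ uniformly in $p_0$ as $\eps\to0$. Since $T_n=O_p(L)$, the first claim follows.

For the second claim, put $w_n=\sqrt n(\ph-\psi)$. With probability tending to one, this function is finite and concave on a fixed neighbourhood $I$ of $J$. For $b\in C_c^2(I)$,
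\[
\int b\,\sqrt n\,(e^{w_n/\sqrt n}-1)\,dQ=\sqrt n\int b\,dG-\sqrt n\int b''D\,dt=O_p(1).
\]
Lemma~\ref{l:avg}, with $\rho_n=Q$, gives $\sup_J|w_n|=O_p(1)$. It remains to note that $\widehat p_n/p_0=\mh e^{w_n/\sqrt n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lr}]
Let $\tilde p=e^{\tilde\varphi}$ be log-concave with mean one and finite log-likelihood, and let $\tilde Q$ be its length-biased law. The derivative of $\Phi$ at $\ph$ in the direction $\tilde\varphi-\ph$ is nonpositive. Hence
\[
\frac{\mathcal L_n(\widehat p_n)-\mathcal L_n(\tilde p)}n=\int(\ph-\tilde\varphi)\,d\Qn\ge\int\log\frac{d\Qh}{d\tilde Q}\,d\Qh .
\]
For $z\ge0$, Jensen's inequality and the bound $e^{-zk}\le1-zk+z^2k^2/2$ show that the right side is at least
\[
-z\int k\,d\Qh-\log\int e^{-zk}\,d\tilde Q\ \ge\ z\int k\,d(\tilde Q-\Qh)-\frac{z^2}2\int k^2\,d\tilde Q .
\]
Lemma~\ref{l:facts}(d), applied to $\tilde p$, gives $\int k\,d\tilde Q\ge1-2n^{-1/2}$ and $\int k^2\,d\tilde Q\le L+4$. Also $\int k\,d\Qh\le1/\mh$. Maximising over $z\ge0$ gives the stated inequality, uniformly in $\tilde p$. The remaining claims follow from Theorems~\ref{t:upper} and~\ref{t:main}.
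\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Balabdaoui, F., Jankowski, H., Rufibach, K. and Pavlides, M. (2013). Asymptotics of the discrete log-concave maximum likelihood estimator and related applications. \emph{J. R. Stat. Soc. B} \textbf{75} 769--790. arXiv:1107.3904.
\item Balabdaoui, F., Rufibach, K. and Wellner, J. A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. \emph{Ann. Statist.} \textbf{37} 1299--1331.
\item Banerjee, M. and Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. \emph{Ann. Statist.} \textbf{29} 1699--1731.
\item Chan, K. C. G., Ling, H. K., Sit, T. and Yam, S. C. P. (2018). Estimation of a monotone density in $s$-sample biased sampling models. \emph{Ann. Statist.} \textbf{46} 2125--2152.
\item Chen, Y. and Wellner, J. A. (2016). On convex least squares estimation when the truth is linear. \emph{Electron. J. Stat.} \textbf{10} 171--209.
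\item Cox, D. R. (1969). Some sampling problems in technology. In \emph{New Developments in Survey Sampling} 506--527. Wiley, New York.
\item Doss, C. R. and Wellner, J. A. (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. \emph{Ann. Statist.} \textbf{44} 954--981.
\item Doss, C. R. and Wellner, J. A. (2019). Inference for the mode of a log-concave density. \emph{Ann. Statist.} \textbf{47} 2950--2976.
\item D\"umbgen, L., M\"osching, A. and Str\"ahl, C. (2019). Active set algorithms for estimating shape-constrained density ratios. arXiv:1808.09340.
\item D\"umbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. \emph{Bernoulli} \textbf{15} 40--68.
\item El Barmi, H. and Nelson, P. I. (2002). A note on estimating a non-increasing density in the presence of selection bias. \emph{J. Statist. Plann. Inference} \textbf{107} 353--364.
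\item Fern\'andez, M. A., Rueda, C. and Salvador, B. (1999). The loss of efficiency estimating linear functions under restrictions. \emph{Scand. J. Statist.} \textbf{26} 579--592.
\item Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). A canonical process for estimation of convex functions: the ``invelope'' of integrated Brownian motion $+t^4$. \emph{Ann. Statist.} \textbf{29} 1620--1652.
\item Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.} \textbf{13} 1251--1279.
\item Kim, A. K. H., Guntuboyina, A. and Samworth, R. J. (2018). Adaptation in log-concave density estimation. \emph{Ann. Statist.} \textbf{46} 2279--2306.
\item Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} \textbf{44} 2756--2779.
\item Lee, C.-I. C. (1988). Quadratic loss of order restricted estimators for treatment means with a control. \emph{Ann. Statist.} \textbf{16} 751--758.
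\item Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. \emph{Ann. Statist.} \textbf{10} 795--810.
\item Vardi, Y. (1982). Nonparametric estimation in the presence of length bias. \emph{Ann. Statist.} \textbf{10} 616--620.
\end{list}

\end{document}
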